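\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{Minimax Policy Tracking in Online Abstract Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how closely an optimal policy can be tracked when a monotone contractive dynamic programming (DP) mapping changes over time and can be applied only $m$ times per step. Let $h$ be the effective horizon, and let $\eta$ and $\rho$ bound the one-step changes of the mapping and of the optimal cost. With exact computation, the bound of Li and Xie for online optimistic policy iteration has order $h^2\eta+h\rho$. It is shown that value iteration with one update per step and a statewise rule for selecting the policy achieves $2h^{3/2}\sqrt{\eta\rho}+h(\eta+2\rho)$. No algorithm, deterministic or randomized, can improve this by more than an absolute factor, and the constant $2$ in the first term is optimal. Matching bounds are proved for every $m$, for inexact computation, and for drift measured through policy costs. Examples show that the earlier algorithms do incur the factor $h^2$.
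\end{abstract}

\section{Introduction}\label{s1}

Abstract dynamic programming (DP) treats optimal control, Markov decision problems (MDPs) and minimax problems through the properties that their Bellman mappings share \cite{bertsekas}. In contractive models, these mappings are monotone and contract a weighted sup-norm with modulus $\alpha<1$. The quality of an error bound then depends mainly on its growth in the horizon $h:=1/(1-\alpha)$.

For a static MDP, this growth is well understood. Approximate value iteration (VI), policy iteration (PI) and optimistic PI amplify errors by a factor of order $h^2$ in the worst case \cite{lesner}. The factor can be reduced to $h$ by using periodic policies \cite{scherrer,lesner}, or by updating a stationary policy cautiously \cite{sidford,weisz}.

When the mapping changes over time, old iterates become unreliable and the problem is one of tracking. Fixed points of time-varying contractions are tracked in \cite{bernstein}. Related upper and lower bounds appear in \cite{madden,hadiji,khodadadian}, and drifting MDPs are studied in \cite{walton,zhang}. These analyses rest on the distance from an iterate to the moving solution. A bound on that distance loses a further factor $h$ when it is converted, in the standard way, into a bound on the cost of a greedy policy.

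The closest work is that of Li and Xie \cite{lixie}, who introduced online abstract DP and bounded the loss of the tracked policy. Let $\eta$, $\gamma$ and $\rho$ bound the one-step changes of the mapping, of each policy's cost and of the optimal cost. Let $\epsilon$ and $\delta$ be the improvement and evaluation errors. For approximate online optimistic PI with a constant number of evaluation steps, \cite[Theorem 5]{lixie} bounds the asymptotic loss by
\begin{equation}\label{old5}
\alpha h^2\big[\epsilon+(1+\alpha)\delta+(2+\alpha)\eta\big]+h\big[\epsilon+\alpha\delta+(1+\alpha)\eta+\rho\big].
\end{equation}
That theorem also assumes semilinear contraction and a drift bound on iterated mappings. For approximate online PI, \cite[Theorem 3]{lixie} gives
\begin{equation}\label{old3}
h^2(\epsilon+2\alpha\delta)+h(\gamma+\rho).
\end{equation}
I know of no later bound of smaller order in this setting, and of no lower bound on the policy loss that holds for all algorithms.

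This paper replaces (\ref{old5}) and (\ref{old3}) by optimal bounds. For one application of the mapping per time step, and with $E:=\epsilon+2\delta+2\rho$, the contributions are as follows.
\begin{enumerate}
\item Online VI with a statewise selection rule has asymptotic loss at most $h^{3/2}\sqrt{2\eta E}+h(E+\eta)$ (Theorem \ref{t1}). Neither of the two extra assumptions behind (\ref{old5}) is needed.
\item If only policy costs are known to vary slowly, a variant has asymptotic loss at most $4h\sqrt{\gamma E}+hE+2\gamma$ (Theorem \ref{t2}).
\item For $\alpha\geq1/2$, both bounds are optimal up to absolute factors among all algorithms with the same access to the mappings. The first also has the optimal leading constant (Theorem \ref{t3}).
\end{enumerate}
All three results are proved for an arbitrary number of applications per step.

Section \ref{s2} describes the model. Section \ref{s3} presents the two algorithms, and Section \ref{s4} the lower bound. Section \ref{s5} gives examples, and Section \ref{s6} concludes.

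\section{Problem Formulation}\label{s2}

Let $X$ be a state set, $U(x)$ the nonempty set of controls at $x$, and $\mathcal M$ the set of policies, i.e., of all functions $\mu$ with $\mu(x)\in U(x)$. Fix $\nu:X\to(0,\infty)$, and let $\mathcal B(X)$ be the space of functions with $\|J\|:=\sup_x|J(x)|/\nu(x)<\infty$. Write $z_+:=\max\{z,0\}$ and $\|J\|_+:=\|J_+\|$, and note that $\|\cdot\|_+$ is subadditive. At each time $k=0,1,\ldots$ there is a real-valued mapping $H_k$, which defines
\[
(T_{k,\mu}J)(x)=H_k(x,\mu(x),J),\qquad (T_kJ)(x)=\inf_{u\in U(x)}H_k(x,u,J).
\]

\begin{assumption}[Monotonicity]\label{a1}
If $J\leq J'$, then $T_{k,\mu}J\leq T_{k,\mu}J'$ for all $k$ and $\mu$.
\end{assumption}

\begin{assumption}[Contraction]\label{a2}
All $T_{k,\mu}$ and $T_k$ map $\mathcal B(X)$ into itself, and all $T_{k,\mu}$ are contractions with a common modulus $\alpha\in(0,1)$.
\end{assumption}

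Under these assumptions, $T_k$ is also a monotone $\alpha$-contraction, and the fixed points $J_k^*$ of $T_k$ and $J_{k,\mu}$ of $T_{k,\mu}$ satisfy $J_k^*=\inf_\mu J_{k,\mu}$ pointwise \cite[Section 2.1]{bertsekas}. Since $J\leq J'+\|J-J'\|_+\nu$, one also has
\begin{equation}\label{plus}
\|TJ-TJ'\|_+\leq\alpha\|J-J'\|_+\qquad\text{for }T\in\{T_k,T_{k,\mu}\}.
\end{equation}

An \emph{online algorithm with budget $m\geq1$} makes $m$ successive queries at each time $k$, each to a mapping $H_j$ with $j\leq k$, and then chooses a policy $\mu_{k+1}$. An \emph{improvement query} submits $J\in\mathcal B(X)$ and receives a policy $\pi$ and a function $V$ such that
\begin{equation}\label{oracle}
\|T_{j,\pi}J-T_jJ\|\leq\epsilon,\qquad \|V-T_{j,\pi}J\|\leq\delta .
\end{equation}
An \emph{evaluation query} submits $J$ and $\pi$, and receives $V$ satisfying the second inequality. Queries may be adaptive and random, and all other computation is unrestricted. As in \cite{lixie}, the \emph{loss} at time $k$ is
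\[
\ell_k:=\|J_{k,\mu_k}-J_k^*\|=\|J_{k,\mu_k}-J_k^*\|_+ .
\]

Three measures of drift, all taken from \cite{lixie}, will be used. Each is understood to hold for all $k$, $\mu$ and $J\in\mathcal B(X)$:
\begin{align}
\|T_{k+1,\mu}J-T_{k,\mu}J\|&\leq\eta,\label{eta}\\
\|J_{k+1,\mu}-J_{k,\mu}\|&\leq\gamma,\label{gamma}\\
\|J_{k+1}^*-J_k^*\|&\leq\rho.\label{rho}
\end{align}
Condition (\ref{eta}) implies (\ref{gamma}) with $\gamma=h\eta$, and (\ref{gamma}) implies (\ref{rho}) with $\rho=\gamma$. Thus it is no restriction to take $\rho\leq h\eta$ or $\rho\leq\gamma$. In place of (\ref{eta}), the first algorithm needs only its consequence
\begin{equation}\label{weak}
\|T_{j,\mu}J_{k,\mu}-J_{k,\mu}\|\leq(k-j)\eta\qquad\text{for all }j\leq k,\ \mu\in\mathcal M .
\end{equation}

The results are expressed through
\begin{gather}
\Delta_+:=h(\epsilon+\delta)+\frac{\rho}{1-\alpha^m},\qquad
\Delta_-:=h\delta+\frac{\rho}{1-\alpha^m},\qquad \Delta:=\Delta_++\Delta_-,\nonumber\\
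\Lambda:=h\sqrt{\frac{2\eta\Delta}{m}}+\Delta+h\eta.\label{Lambda}
\end{gather}
For $m=1$ one has $\Delta=hE$. Since $1-\alpha^m\leq m/h$,
\begin{equation}\label{absorb}
\Delta_++h\delta+h\rho/m\leq\Delta .
\end{equation}

\section{Online Value Iteration with Policy Selection}\label{s3}

The algorithms in this section generate cost iterates by VI. They differ from the usual method in how a policy is obtained from those iterates.

\subsection{Policy Selection}

Suppose that, for $t_0\leq t<t_1$, the pair $(\pi_t,Y_{t+1})$ answers an improvement query at $Y_t$ to a mapping $H_{j(t)}$. Let $\zeta_{t_0}\geq\cdots\geq\zeta_{t_1-1}\geq0$ be given numbers, which will measure how outdated these mappings are. Put
\begin{equation}\label{cp}
c:=\frac{1}{t_1-t_0}\Big(\|Y_{t_1}-Y_{t_0}\|_++\sum_{t=t_0}^{t_1-1}\zeta_t\Big),\qquad
p_t:=\sum_{i=t}^{t_1-1}(c-\zeta_i)\quad(t_0\leq t\leq t_1).
\end{equation}
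The \emph{selected policy} is defined, with ties broken arbitrarily, by
\begin{equation}\label{select}
\mu(x):=\pi_{t(x)}(x),\qquad t(x)\in\mathop{\arg\min}_{t_0\leq t<t_1}\big\{Y_{t+1}(x)+p_{t+1}\nu(x)\big\}.
\end{equation}
Taking a minimum of shifted iterates is a device from nonlinear Perron--Frobenius theory; see \cite{gaubert}. Choosing a control state by state according to the best available value is used in policy switching \cite{chang} and in monotone VI \cite{sidford}. Here the shifts $p_t$ are chosen to compensate for the age of each iterate.

\begin{lemma}\label{l1}
Under Assumptions \ref{a1} and \ref{a2}, let $\mu$ be given by (\ref{select}). If $W\in\mathcal B(X)$ satisfies $W\leq T_{j(t),\mu}W+\zeta_t\nu$ for $t_0\leq t<t_1$, then $W\leq Y_{t_1}+h(\delta+c)\nu$.
\end{lemma}

\begin{proof}
Since $\zeta_t$ is nonincreasing, the average of each of its final segments is at most $c$. Hence $p_t\geq0$. Moreover, $p_{t_1}=0$ and $p_{t_0}=\|Y_{t_1}-Y_{t_0}\|_+$. Let
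\[
Z:=\min_{t_0<t\leq t_1}(Y_t+p_t\nu),\qquad s:=\|W-Z\|_+ .
\]
Then $Z\leq Y_{t_1}\leq Y_{t_0}+p_{t_0}\nu$. Therefore $W\leq Y_t+(p_t+s)\nu$ for all $t_0\leq t\leq t_1$, including $t=t_0$.

Fix $x$ and put $t=t(x)$. By the hypothesis on $W$, (\ref{plus}) and (\ref{oracle}),
\begin{align*}
W(x)&\leq (T_{j(t),\pi_t}W)(x)+\zeta_t\nu(x)\\
&\leq Y_{t+1}(x)+\big(\delta+\alpha(p_t+s)+\zeta_t\big)\nu(x)\\
&=Z(x)+\big(\delta+\alpha p_t-p_{t+1}+\zeta_t+\alpha s\big)\nu(x)\\
&\leq Z(x)+(\delta+c+\alpha s)\nu(x).
\end{align*}
The last step uses $p_t\geq0$ and $p_t-p_{t+1}=c-\zeta_t$. Thus $s\leq h(\delta+c)$, and $Z\leq Y_{t_1}$ gives the claim.
\end{proof}

\subsection{Slowly Varying Mappings}

Start from any $Y_0\in\mathcal B(X)$. Let $(\pi_t,Y_{t+1})$ answer an improvement query at $Y_t$ to the current mapping $H_{\lfloor t/m\rfloor}$, and put $J_k:=Y_{mk}$ and $D:=\|J_0-J_0^*\|$. Given a window length $n\geq1$ and $k\geq n$, let $\mu_k$ be the selected policy (\ref{select}) for
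\begin{equation}\label{alg1}
t_0=m(k-n),\qquad t_1=mk,\qquad \zeta_t=\big(k-\lfloor t/m\rfloor\big)\eta .
\end{equation}
The cost iterates obey the following one-sided form of \cite[Theorem 1]{lixie}.

\begin{lemma}\label{l2}
Under Assumptions \ref{a1} and \ref{a2} and (\ref{rho}), for all $k\geq0$,
\begin{gather*}
\|J_k-J_k^*\|_+\leq\Delta_++\alpha^{mk}D,\qquad \|J_k^*-J_k\|_+\leq\Delta_-+\alpha^{mk}D,\\
\|J_{k+1}-J_k^*\|_+\leq\Delta_+-\rho+\alpha^{m(k+1)}D .
\end{gather*}
\end{lemma}

\begin{proof}
The queries at time $k$ satisfy $-\delta\nu\leq Y_{t+1}-T_kY_t\leq(\epsilon+\delta)\nu$. Applying (\ref{plus}) $m$ times gives
\[
\|J_{k+1}-J_k^*\|_+\leq\alpha^m\|J_k-J_k^*\|_++(1-\alpha^m)h(\epsilon+\delta).
\]
So the first inequality at $k$ implies the third, which by (\ref{rho}) implies the first at $k+1$. The first holds at $k=0$. The second follows by the same induction, with $\delta$ in place of $\epsilon+\delta$.
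\end{proof}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, (\ref{rho}) and (\ref{weak}), the policies defined by (\ref{alg1}) satisfy, for all $k\geq n$,
\begin{equation}\label{b1}
\ell_k\leq\Delta+h\Big(\frac{\Delta}{mn}+\frac{(n+1)\eta}{2}\Big)+\Big(1+\frac{2h}{mn}\Big)\alpha^{m(k-n)}D .
\end{equation}
If $\eta>0$ and $n=\max\{1,\lceil\sqrt{2\Delta/(m\eta)}\,\rceil\}$, then $\limsup_{k\to\infty}\ell_k\leq\Lambda$.
\end{theorem}

\begin{proof}
By (\ref{weak}), Lemma \ref{l1} applies to $W=J_{k,\mu_k}$. It gives
\begin{equation}\label{cert}
\ell_k\leq\|J_k-J_k^*\|_++h(\delta+c),\qquad c=\frac{\|J_k-J_{k-n}\|_+}{mn}+\frac{(n+1)\eta}{2}.
\end{equation}
Inserting $J_k^*$ and $J_{k-n}^*$ and using Lemma \ref{l2} yields
\[
\|J_k-J_{k-n}\|_+\leq\Delta+n\rho+2\alpha^{m(k-n)}D .
\]
Substituting this into (\ref{cert}) and using Lemma \ref{l2} and (\ref{absorb}) proves (\ref{b1}). For the stated $n$, one has $\Delta/(mn)\leq\sqrt{\eta\Delta/(2m)}$ and $(n+1)\eta/2\leq\sqrt{\eta\Delta/(2m)}+\eta$. This gives the asymptotic bound.
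\end{proof}

\begin{remark}
For $m=1$, the inequality of arithmetic and geometric means gives $\Lambda\leq(h^2+h)\eta+\frac32hE$. So $\Lambda$ is never of larger order than (\ref{old5}). When $\eta$ and $E$ are comparable, it is smaller by a factor of order $\sqrt h$. When $E\leq\eta/h$, it is smaller by a factor of order $h$. At the extreme $\rho=h\eta$, both bounds contain $h^2\eta$, and Theorem \ref{t3} shows that this term is then unavoidable.
\end{remark}

\begin{remark}
The selection rule uses no extra queries. Its price is the storage of the last $mn$ policies and $mn+1$ iterates. If all iterates are kept, $n\leq k$ can instead be chosen to minimize the observable quantity $c$ in (\ref{cert}). Then (\ref{b1}) holds for all $n\leq k$ at once, and the algorithm needs no knowledge of $\alpha$, $\rho$, $\epsilon$ or $\delta$.
\end{remark}

\subsection{Slowly Varying Policy Costs}

Now assume only (\ref{gamma}) and (\ref{rho}), so that consecutive mappings need not be close. In this case each mapping is held for a block of $n$ time steps. At the times $jn\leq k<(j+1)n$, the sequence $Y_t$ is continued by improvement queries to $H_{jn}$. At the end of this block, (\ref{select}) is applied with
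\begin{equation}\label{alg2}
t_0=jmn,\qquad t_1=(j+1)mn,\qquad\zeta_t=0 .
\end{equation}
The selected policy is used as $\mu_k$ for $(j+1)n\leq k<(j+2)n$.

\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, (\ref{gamma}) and (\ref{rho}), the policies defined by (\ref{alg2}) satisfy, for all $k\geq2n$,
\begin{equation}\label{b2}
\ell_k\leq\Delta+\frac{h\Delta}{mn}+(2n-1)(\gamma+\rho)+\Big(1+\frac{2h}{mn}\Big)\alpha^{m(k-2n)}D .
\end{equation}
If $\gamma>0$, $\rho\leq\gamma$ and $n=\max\{1,\lceil\frac12\sqrt{h\Delta/(m\gamma)}\,\rceil\}$, then
\begin{equation}\label{b2lim}
\limsup_{k\to\infty}\ell_k\leq4\sqrt{\gamma h\Delta/m}+\Delta+2\gamma .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{l2} to the sequence $(H_{jn})_{j\geq0}$, with budget $mn$ and drift $n\rho$. For $q=\alpha^m$,
\[
\frac{n}{1-q^n}-\frac1{1-q}=\sum_{i=0}^{n-1}\frac{1-q^i}{1-q^n}\leq n,
\]
so the constants for this sequence are at most $\Delta_\pm+n\rho$. Consequently, in block $j$,
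\[
\|Y_{t_1}-J_{jn}^*\|_+\leq\Delta_++\alpha^{jmn}D,\qquad
\|J_{jn}^*-Y_{t_0}\|_+\leq\Delta_-+n\rho+\alpha^{jmn}D .
\]
Thus $c\leq(\Delta+n\rho+2\alpha^{jmn}D)/(mn)$. For the selected policy $\mu$, Lemma \ref{l1} with $W=J_{jn,\mu}$ and (\ref{absorb}) give
\[
\|J_{jn,\mu}-J_{jn}^*\|\leq\Delta+\frac{h\Delta}{mn}+\Big(1+\frac{2h}{mn}\Big)\alpha^{jmn}D .
\]
This policy is used only while $k-jn\leq2n-1$, and its loss grows by at most $\gamma+\rho$ per step. This proves (\ref{b2}). For the stated $n$, the second and third terms of (\ref{b2}) are at most $2\sqrt{\gamma h\Delta/m}$ and $2\sqrt{\gamma h\Delta/m}+2\gamma$, respectively.
\end{proof}

\begin{remark}
For $m=1$, the bound (\ref{b2lim}) is linear in $h$ even when $\epsilon,\delta>0$. When $\epsilon=\delta=0$, it has order $h\sqrt{\gamma\rho}+\gamma$, compared with $h(\gamma+\rho)$ in (\ref{old3}). It also requires no complete policy evaluation.
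\end{remark}

\section{Lower Bound for All Online Algorithms}\label{s4}

This section shows that the preceding bounds are optimal. An \emph{instance} is a sequence $(H_k)$ satisfying Assumptions \ref{a1} and \ref{a2}, (\ref{eta}) and (\ref{rho}), together with a rule for answering queries in accordance with (\ref{oracle}). For $n\geq1$, define
\[
w_n:=\alpha\Big(h(\epsilon+2\delta)+\frac{2\rho\alpha^{mn}}{1-\alpha^m}\Big),\qquad
F_n(w):=\max\Big\{w,\ \frac{h\eta}2,\ h\min\Big\{n\eta,\ \sqrt{\frac{2\eta w}{m}}-\frac{2\eta}{m}\Big\}\Big\}.
\]

\begin{lemma}\label{l3}
Let $\eta>0$, $0\leq\rho\leq h\eta$ and $n\geq1$. For every online algorithm with budget $m$, there is an instance with countable $X$, finite sets $U(x)$ and $\nu\equiv1$ on which $\liminf_{k\to\infty}\ell_k\geq F_n(w_n)$ almost surely.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{t3}
Let $\alpha\in[1/2,1)$, $\eta>0$, $0\leq\rho\leq h\eta$ and $\epsilon,\delta\geq0$. For every online algorithm with budget $m$, there is an instance on which, almost surely,
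\begin{equation}\label{lower}
\liminf_{k\to\infty}\ell_k\geq\max\Big\{\frac{\Lambda}{40},\ h\sqrt{\frac{2\eta\Delta}{m}}-4\Delta-3h\eta\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
If $\Delta=0$, the bound $h\eta/2$ from Lemma \ref{l3} suffices. Otherwise, put $G:=\sqrt{2\eta\Delta/m}$, $n:=\lceil G/\eta\rceil$ and $L:=\max\{F_1(w_1),F_n(w_n)\}$. By Lemma \ref{l3}, it is enough to show that $L$ is at least the right-hand side of (\ref{lower}).

First, $h\eta\leq2L$. Also $L\geq w_1=\alpha(\Delta-2\rho)\geq\Delta/2-h\eta$, so $\Delta\leq6L$.

Next, $1-\alpha^{mn}\leq n(1-\alpha^m)$ gives $\alpha\Delta-2n\rho\leq w_n\leq\Delta$. Since $n\eta\geq G$ and $\sqrt{w_n/\Delta}\geq w_n/\Delta$,
\[
L\geq hG\Big(\alpha-\frac{2n\rho}{\Delta}\Big)-2h\eta
\geq hG-G-\frac{4h\rho}{m}-hG\,\frac{2\rho}{\Delta}-2h\eta,
\]
where the second step uses $h\alpha=h-1$ and $n\leq G/\eta+1$. Now $4h\rho/m\leq2\Delta$ and $2\rho/\Delta\leq1-\alpha^m\leq\sqrt{m/h}$. Hence both $G$ and $2hG\rho/\Delta$ are at most $\sqrt{2h\eta\Delta}\leq\Delta+h\eta/2$. It follows that $L\geq hG-4\Delta-3h\eta$. Finally,
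\[
\Lambda=hG+\Delta+h\eta\leq L+5\Delta+4h\eta\leq39L .\qedhere
\]
\end{proof}

\begin{remark}
By Theorems \ref{t1} and \ref{t3}, the minimax value of $\limsup_k\ell_k$ under (\ref{eta}) and (\ref{rho}) lies between $\Lambda/40$ and $\Lambda$. It equals $(1+o(1))\Lambda$ when $m\eta\ll\Delta\ll h^2\eta/m$. In particular, with one exact query per step it is
\[
(2+o(1))\,\frac{\sqrt{\eta\rho}}{(1-\alpha)^{3/2}}\qquad\text{when }1/h\ll\rho/\eta\ll h .
\]
\end{remark}

\begin{remark}
With $\eta=\gamma/h$, every instance satisfies (\ref{gamma}), and the right-hand side of (\ref{b2lim}) is at most $2\sqrt2\Lambda$. So Theorem \ref{t2} is optimal up to an absolute factor under (\ref{gamma}) and (\ref{rho}).
\end{remark}

\section{Examples}\label{s5}

The first two examples show that Theorem \ref{t1} cannot be matched by a sharper analysis of the algorithms behind (\ref{old5}) and (\ref{old3}). Both adapt the chain used for static lower bounds in \cite{scherrer,lesner}. Its controls are \emph{left}, which moves from $i$ to $i-1$, and \emph{stay}. The first state has only the control \emph{stay}.

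\begin{example}[Online Optimistic PI]
Let $X=\{1,2,\ldots\}$, $d_0=0$ and $d_{k+1}=\alpha d_k+2\rho$. Let $\hat H$ be the discounted model in which \emph{left} is free and \emph{stay} costs $\alpha d_{i-1}$ at state $i$. Let $\Phi_k$ equal $\rho$ at state $k+1$ and zero elsewhere, and set
\[
H_k(x,u,J)=\Phi_k(x)+\hat H(x,u,J-\Phi_k).
\]
Then $J_k^*=\Phi_k$, and (\ref{eta}) holds with $\eta=2\rho$. Consider the exact version of the algorithm in \cite[Theorem 5]{lixie},
\[
T_{k,\mu_{k+1}}J_k=T_kJ_k,\qquad J_{k+1}=T_{k,\mu_{k+1}}^{m_{k+1}}J_k,\qquad J_0=J_0^*,
\]
with arbitrary integers $m_k\geq1$. The error $e_k:=J_k-\Phi_k$ obeys $e_{k+1}=\hat T_{\mu_{k+1}}^{m_{k+1}}e_k+\Phi_k-\Phi_{k+1}$.

Put $\theta_k(i):=e_k(i)-e_k(i+1)$. Assume inductively that $\theta_k(i)\leq d_k$ for $i>k$, and that $\theta_k(k)=d_k$ if $k\geq1$. Then some greedy policy $\mu_{k+1}$ stays at $k+1$ and moves left at all larger states. Each application of $\hat T_{\mu_{k+1}}$ makes the difference at $k+1$ equal to $\alpha d_k$. It makes the difference at $i>k+1$ equal to $\alpha$ times the previous difference at $i-1$, hence at most $\alpha d_k$. Adding $\Phi_k-\Phi_{k+1}$ raises the difference at $k+1$ by $2\rho$ and raises none of the later ones. This completes the induction.

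It follows that $\ell_{k+1}\geq h\alpha d_k\to2\alpha\rho h^2$. With one query per step, Theorem \ref{t1} gives $2\sqrt2\rho h^{3/2}+4\rho h$.
\end{example}

\begin{example}[Online PI]
Let $X=\{0,1,\ldots\}$, $z_0=0$ and $z_i=\alpha z_{i-1}+h\eta$. Staying at $0$ and moving left are free. At time $k$, staying at $i\geq1$ costs $\alpha z_{i-1}/h+\eta\mathbf 1[k\geq i]$. Then (\ref{eta}) holds and $\rho=0$. Exact online PI \cite[Theorem 2]{lixie} takes $\mu_{k+1}$ greedy for $J_{k,\mu_k}$ under $H_k$.

Suppose that $\mu_k$ stays at $k$ and moves left at all $i>k$, as the optimal policy does for $k=0$. Then $J_{k,\mu_k}(i)=\alpha^{i-k}z_k$ for $i\geq k$. At $i>k$, the value of \emph{stay} exceeds that of \emph{left} by $(\alpha z_{i-1}-\alpha^{i-k}z_k)/h\geq0$, with equality at $i=k+1$. So $\mu_{k+1}$ may have the same form, and $\ell_k\geq z_k\to h^2\eta$. Here Theorem \ref{t1} gives $h\eta$.
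\end{example}

\begin{example}[Drifting Transition Probabilities]
Consider a finite MDP with $H_k(x,u,J)=g_k(x,u)+\alpha\sum_yp_k(y|x,u)J(y)$ and $|g_k|\leq C$. Condition (\ref{eta}) ranges over all $J$, so it forces $p_k$ to be independent of $k$. Condition (\ref{weak}) does not. Suppose that, per step, $g_k$ changes by at most $\eta_g$ and each $p_k(\cdot|x,u)$ changes by at most $\eta_p$ in the $1$-norm. Since $\|J_{k,\mu}\|\leq hC$, Theorem \ref{t1} applies with $\eta=\eta_g+\alpha hC\eta_p$.
\end{example}

\section{Conclusion}\label{s6}

For $\alpha\geq1/2$, the minimax policy loss in contractive online abstract DP has been determined up to absolute factors, for all drifts, errors and query budgets. Its leading constant has also been found in the range where the square-root term dominates. Online VI attains this loss once the policy is selected from several iterates. The instances in the lower bound have nonlinear policy mappings and infinitely many states, so the bound is not claimed for MDPs or for a fixed number of states. It also remains open whether (\ref{b2lim}) can be attained under (\ref{gamma}) and (\ref{rho}) by querying only the current mapping.

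\section*{Appendix}

\noindent\emph{The Proof of Lemma \ref{l3}:}

The proof follows the pattern of chain lower bounds in optimization \cite{nemirovski,woodworth}, where each query uncovers only one link of a hidden chain. The instance is a disjoint union of noninteracting components, one for each integer $K>n$. Component $K$ forces a large loss at time $K$.

\emph{Step 1: Construction.} Fix $K$, and let $N:=3m^2K^4$ and $[N]:=\{1,\ldots,N\}$. The component has a hub $o$ and layers $i=1,2,\ldots$ of states $(i,j)$, $j\in[N]$. Every state has control set $[N]$. Layer $i$ has a secret $\sigma_i=(s_i,u_i)\in[N]^2$. Its state $(i,s_i)$ is called \emph{marked}, and its other states \emph{unmarked}. For $i\leq mK+1$, the secrets are uniformly distributed and independent, also across components. For larger $i$, they equal $(1,1)$. The algorithm may know everything except the random secrets.

Let $q_i(J)$ be the second smallest of $J(i,1),\ldots,J(i,N)$, counted with multiplicity. With $r_i:=\lceil i/m\rceil$, define
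\begin{align*}
a_{k,i}&:=\eta\big(\min\{k,K\}-K+\min\{r_i,n\}\big)_+,\\
b_{k,i}&:=\frac{2\rho}{h}\,\#\big\{r\in\mathbb Z:\ \max\{n,K-k\}<r\leq\min\{r_i,K\}\big\},\\
v_{k,i}&:=\sum_{l\geq0}\alpha^l(b_{k,i+l}+\epsilon+2\delta),\qquad w:=\alpha v_{K,1}.
\end{align*}
Exchanging the order of summation gives
\begin{equation}\label{wlim}
w=\alpha\Big(h(\epsilon+2\delta)+2\rho\sum_{r=n+1}^K\alpha^{m(r-1)}\Big)\longrightarrow w_n\quad\text{as }K\to\infty .
\end{equation}
The definitions also give
\begin{equation}\label{cone}
a_{k,i}=b_{k,i}=0\qquad\text{if }i\leq m(K-k).
\end{equation}
Set $H_k:=\bar H_k+(\rho/h)\min\{k,K-n\}$, where
\begin{align*}
\bar H_k(o,u,J)&:=w+\eta\mathbf 1[k\geq K,\ u\neq s_1]+\alpha J(1,u),\\
\bar H_k((i,j),u,J)&:=\min\big\{\alpha J(o),\ a_{k,i}+\alpha q_{i+1}(J)\big\}\qquad(j\neq s_i),\\
\bar H_k((i,s_i),u,J)&:=\min\big\{\alpha J(o),\ -b_{k,i}+\alpha\min\{q_{i+1}(J),J(i+1,s_{i+1})\}\big\}-2\delta-\epsilon\mathbf 1[u=u_i].
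\end{align*}
These mappings are monotone, and adding a constant $z$ to $J$ adds $\alpha z$ to their values. They are therefore $\alpha$-contractions in the sup-norm. The bounds $a_{k,i}\leq n\eta$, $b_{k,i}\leq2\rho k/h$ and $w\leq\Delta$ are uniform in $i$ and $K$. So Assumptions \ref{a1} and \ref{a2} hold on the union of the components.

\emph{Step 2: Drift.} The optimal cost $\bar J_k^*$ of $\bar H_k$ equals $0$ at unmarked states, $-v_{k,i}$ at $(i,s_i)$, and $w-\alpha v_{k,1}$ at $o$. To check this, note that $v_{k,i}\geq0$ is nondecreasing in $k$ and constant for $k\geq K-n$. Thus the proposed hub value is nonnegative, and it is zero for $k\geq K-n$. Also $a_{k,i}=0$ for $k\leq K-n$, and each $q_i$ vanishes at the proposed function. Bellman's equation follows at unmarked states. It holds at marked states with control $u_i$, and at the hub with control $s_1$. Consequently,
\[
J_k^*=\bar J_k^*+\rho\min\{k,K-n\}.
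\]

Consider the step from $k$ to $k+1$. If $k<K-n$, then $\bar H_k$ decreases by an amount in $[0,2\rho/h]$, and $\bar J_k^*$ decreases by an amount in $[0,2\rho]$. Hence $H_k$ changes by at most $\rho/h\leq\eta$, and $J_k^*$ by at most $\rho$. If $k\geq K-n$, then $J_k^*$ does not change, and $H_k$ changes by at most $\eta$. This proves (\ref{eta}) and (\ref{rho}).

\emph{Step 3: Every policy with $\mu(o)\neq s_1$ has loss at least $F_n(w)$ at time $K$.} Let $\bar J$ be the cost of such a policy under $\bar H_K$. Put
\[
y:=\bar J(o),\qquad R:=y/h,\qquad y_i:=\min_{j\neq s_i}\bar J(i,j),\qquad a_i:=a_{K,i}=\eta\min\{r_i,n\}.
\]
The constant $H_K-\bar H_K$ does not affect losses, so the loss at the hub is $y$. Since $\bar J\geq\bar J_K^*$, all $y_i$ are nonnegative. At most one value in layer $i$ lies below $y_i$, so $q_i(\bar J)\geq y_i$. Therefore
\[
y\geq w+\eta+\alpha y_1\geq w,\qquad y_i\geq\min\{\alpha y,\ a_i+\alpha y_{i+1}\}.
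\]
Since $\alpha y=\alpha R+\alpha^2y$, the bounded sequence $\xi_i:=(\alpha y-y_i)_+$ satisfies $\xi_i\leq(R-a_i)_++\alpha\xi_{i+1}$. Hence $\xi_1\leq S:=\sum_{i\geq1}(R-a_i)_+$, and
\begin{equation}\label{key}
w+\eta\leq y-\alpha y_1\leq(1-\alpha^2)y+\alpha\xi_1\leq2R+S .
\end{equation}
If $R<\eta$, then $S=0$. So (\ref{key}) gives $R\geq\eta/2$ in all cases. If $R\leq n\eta$, then
\[
S\leq\sum_{i\geq1}\Big(R-\frac{\eta i}{m}\Big)_+\leq\frac{mR^2}{2\eta},
\]
and (\ref{key}) gives $w\leq\frac{m}{2\eta}(R+2\eta/m)^2$. Thus either $R>n\eta$ or $R\geq\sqrt{2\eta w/m}-2\eta/m$. Together, these bounds show that $y\geq F_n(w)$.

\emph{Step 4: Answers to queries.} For an improvement query at $J$ to $H_{k'}$, let $\pi(o)$ be the smallest exactly minimizing control, and let $\pi=1$ at the other states. For either kind of query, return $V=T_{k',\pi}J$ at the hub, $T_{k',\pi}J+\delta$ at marked states, and $T_{k',\pi}J-\delta$ at unmarked states. These answers satisfy (\ref{oracle}).

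Fix a query with $k'<K$. Its answer at the hub does not depend on the secrets, and its answer on layer $i$ depends only on $\sigma_i$ and $\sigma_{i+1}$. Suppose in addition that $i\leq m(K-k')$ and
\begin{equation}\label{miss}
\pi(i,s_i)\neq u_i,\qquad J(i+1,s_{i+1})\geq q_{i+1}(J).
\end{equation}
Then, by (\ref{cone}), $V$ takes at every state of layer $i$ the value
\begin{equation}\label{blind}
\alpha\min\{J(o),q_{i+1}(J)\}-\delta+(\rho/h)\min\{k',K-n\},
\end{equation}
which involves no secret.

\emph{Step 5: The algorithm rarely finds $s_1$.} Condition on the algorithm's randomness and on the secrets of all other components. Number the queries made before $\mu_K$ is chosen as $t=1,\ldots,mK$, and put $f_t:=mK+2-t$. Consider a simulated run in which query $t$ is answered using (\ref{blind}) on the layers $i<f_t$ of this component, and as in Step 4 elsewhere. By induction, the first $t$ simulated answers are determined by $(\sigma_i)_{i\geq f_t}$. Hence simulated query $t$ is independent of $(\sigma_i)_{i\leq f_t}$.

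For this query and any $i<f_t$, the first condition in (\ref{miss}) fails with probability $1/N$. The second fails only if $s_{i+1}$ is the unique minimizer of $J(i+1,\cdot)$, which has probability at most $1/N$. There are at most $m^2K^2$ such pairs $(t,i)$.

If query $t$ is made at time $k$ to $H_{k'}$, then $t\geq mk+1$ and $k'\leq k$. So $i<f_t$ implies $i\leq m(K-k')$. Therefore, when (\ref{miss}) holds for all these pairs, Step 4 shows inductively that the real and simulated runs coincide. Since $f_{mK}=2$, the simulated output is independent of $s_1$. It follows that, in the real run,
\[
\Pr[\mu_K(o)=s_1]\leq\frac{2m^2K^2+1}{N}\leq\frac1{K^2}.
\]

By the Borel--Cantelli lemma, almost surely $\mu_K(o)\neq s_1$ in component $K$ for all large $K$. By Fubini's theorem, the secrets can be fixed so that this holds almost surely over the algorithm's randomness. Step 3, (\ref{wlim}) and the continuity of $F_n$ then give $\liminf_K\ell_K\geq F_n(w_n)$.
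\hfill$\square$

\end{document}
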